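# How often and how far must trial points leave the feasible set? Tight dimension-free bounds for convex constrained Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free projection methods for a monotone equation $F(a)=0$, $a\in\Omega$, keep their iterates in the convex set $\Omega$, but evaluate $F$ at trial points that may lie outside it. We determine how much of this infeasibility is necessary. Let $F$ be monotone and nonexpansive, let a solution lie within distance $R$ of a feasible starting point, and let the required residual be $\epsilon\le R/80$. For every budget of $N\ge 2005R^2/\epsilon^2$ evaluations, we give a projection method that evaluates $F$ outside $\Omega$ only $O(R^2/\epsilon^2)$ times, and only within distance $O(R^2/(\epsilon N))$. Both orders are optimal. On a half-space or an orthant of sufficiently high dimension, every successful method with this budget, deterministic or randomized, must in the worst case make that many evaluations at that distance, up to absolute constants. Thus extra feasible evaluations can shorten the excursions from $\Omega$, but cannot reduce the order of their number.

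*Keywords:* Monotone equations; Convex constraints; Projection method; Infeasible trial points; Evaluation complexity

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. We study the problem

$$F(a)=0,\qquad a\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and nonexpansive in the Euclidean norm:

$$(a-b)^T(F(a)-F(b))\ge0,\qquad \|F(a)-F(b)\|\le\|a-b\|,\qquad\forall a,b\in\mathbb R^n. \tag{2}$$

An $L$-Lipschitz mapping is covered by passing to $F/L$. We call $F$ *uniformly monotone with modulus $c>0$* if the first inequality holds with $c\|a-b\|^2$ on the right. An *$\epsilon$-solution* is a point $a\in\Omega$ with $\|F(a)\|\le\epsilon$. Throughout, $R$ bounds the distance from the starting point to a solution.

Many derivative-free methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [14] and its constrained version by Wang et al. [15]. Examples are the PCG method of Liu and Li [9] and the CHCG method of Halilu et al. [5]. These methods find a trial point $r_k$ by a line search, use $F(r_k)$ to separate the iterate from the solutions, and project back onto $\Omega$.

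The trial point need not be feasible. For this reason the stopping rule of CHCG tests whether $r_k\in\Omega$, and its analysis assumes (2) on the whole space. Such *exterior evaluations* can be troublesome. In chemical equilibrium, one of the applications named in [5], they correspond to negative concentrations. The first test problem of [5] is monotone on its constraint set $\mathbb R^n_+$, but not on $\mathbb R^n$. It is therefore natural to ask how often, and how far, a method has to leave $\Omega$.

For variational inequalities it never has to. The extragradient method of Korpelevich [6] evaluates $F$ only in $\Omega$. The anchoring techniques of Diakonikolas [4], Yoon and Ryu [18], Lee and Kim [8] and Cai et al. [2] lead to residual $\epsilon$ in the variational inequality after $O(R/\epsilon)$ evaluations. However, this does not solve (1). For $F(a)=(a_2,1-a_1)$ on $\mathbb R^2_+$, the origin solves the variational inequality, whereas the only zero is $(1,0)$.

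Recently, Yao et al. [17] studied feasibility trade-offs for extragradient methods that replace projections by quadratic subproblems. They showed that infeasible half-steps are unavoidable for a class of such methods on curved constraints. That obstruction concerns a particular form of iteration. Here $\Omega$ is known completely and every method is allowed. To our knowledge, the necessary number and distance of exterior evaluations have not been determined in this setting.

We show that, for methods using at most $N\ge2005R^2/\epsilon^2$ evaluations in every dimension, and for $\epsilon\le R/80$, the worst-case answer is

$$\Theta\!\left(\frac{R^2}{\epsilon^2}\right)\ \text{ exterior evaluations, at distance }\ \Theta\!\left(\frac{R^2}{\epsilon N}\right). \tag{3}$$

The upper bound holds for every $\Omega$ and every $n$. The lower bound holds when $n$ is at least of order $N^3\log N$ and $\Omega$ has a flat piece of boundary, as an orthant does. It allows randomization and evaluations arbitrarily far from $\Omega$. It also holds for mappings that are nonexpansive and uniformly monotone, as in [5], with a modulus of order $1/N$.

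**Table 1.** Dimension-free bounds when $F$ is evaluated only within distance $\delta\le\epsilon/5$ of $\Omega$. The second row is derived in Section 2.

| Approach | Problem solved | All evaluations | Exterior evaluations |
|---|---|---|---|
| Anchoring [2,8,18] | variational inequality | $O(R/\epsilon)$ | none needed |
| Hyperplane projection [14,15], trial steps of length $\delta$ | equation (1) | $O(R^2/\delta^2)$ | $O(R^2/\delta^2)$ |
| This article | equation (1) | $\Theta(R^2/(\epsilon\delta))$ | $\Theta(R^2/\epsilon^2)$ |

Section 2 presents the algorithm, and Section 3 proves the upper bound. Section 4 constructs the test problems that give the lower bound. Section 5 concludes.

## 2. Preliminaries and algorithm

For a nonempty closed convex set $K$, let $P_K$ be the projection onto $K$, and for $z\in K$ let
$$\mathcal N_K(z)=\{\nu:\nu^T(b-z)\le0\ \ \forall b\in K\}.$$
The projection is nonexpansive, and $z=P_K(a)$ if and only if $z\in K$ and $a-z\in\mathcal N_K(z)$. The definition gives

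$$(\nu-\nu')^T(z-z')\ge0\qquad\text{for }\nu\in\mathcal N_K(z),\ \nu'\in\mathcal N_K(z'). \tag{4}$$

We write $s_+=\max\{s,0\}$. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th coordinate vector.

A *method with budget $N$* knows $\Omega$, the starting point $a_0$, $R$ and $\epsilon$. It evaluates $F$ at no more than $N$ points of $\mathbb R^n$ and then returns a point. Each of these points is an arbitrary measurable function of the earlier answers and a random seed.

To motivate the algorithm, let $a\in\Omega$ satisfy $\|F(a)\|>\epsilon\ge5\delta$, and take $r=a-\delta F(a)/\|F(a)\|$. The hyperplane through $r$ with normal $F(r)$ separates $a$ from the solutions. By (2), its distance from $a$ lies between $2\delta/3$ and $\delta$. The usual projection step therefore guarantees a decrease of order $\delta^2$ in the squared distance to a solution, which gives the second row of Table 1.

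We obtain a decrease of order $\epsilon^2$ from one such trial point. First we use feasible evaluations to approach a solution of the variational inequality. At the resulting point, $-F$ is almost a normal vector of $\Omega$. Adding that normal vector to $F(r)$ preserves the separation and makes the cut much deeper.

The inner iteration (5) below is the fast extragradient method of Lee and Kim [8] in its composite form [2]. Its predictor is projected onto $\Omega$, a device used by Monteiro and Svaiter [10]. Spending many cheap evaluations between two expensive ones is in the spirit of Lan's gradient sliding [7].

---

**Algorithm 1: Projection method with few exterior trial points**

**Input:** $a_0\in\Omega$, $\epsilon>0$ and $0<\delta\le\epsilon/5$. Set $k=0$.

**Step 1:** Set $b_0=a_k$, $v_0=0$ and $j=0$.

**Step 2:** Compute

$$\begin{aligned}
\bar b_j&=\frac{b_0+jb_j}{j+1}, &
\hat b_j&=P_\Omega\Big[\bar b_j-\frac{j}{2(j+1)}v_j\Big],\\
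b_{j+1}&=P_\Omega\big[\bar b_j-\tfrac12F(\hat b_j)\big], &
v_{j+1}&=2(\bar b_j-b_{j+1})+F(b_{j+1})-F(\hat b_j),
\end{aligned} \tag{5}$$

and increase $j$ by one.

**Step 3:** If $\|F(b_j)\|\le\epsilon$, return $b_j$.

**Step 4:** If $j\|v_j\|\ge\epsilon/5$, set $d_k=v_j$ and go to Step 7.

**Step 5:** If $\|v_j\|>\delta$, go to Step 2.

**Step 6:** Set $r_k=b_j-\delta F(b_j)/\|F(b_j)\|$ and $d_k=v_j+F(r_k)-F(b_j)$.

**Step 7:** Set $a_{k+1}=P_\Omega\big[a_k-\frac{\epsilon}{20}\,d_k/\|d_k\|\big]$, increase $k$ by one, and go to Step 1.

---

Only Step 6 can evaluate $F$ outside $\Omega$. The algorithm stores a fixed number of vectors and does not use $R$.

## 3. Convergence analysis

The analysis rests on the following hypotheses.

**Assumption 3.1.**

(H1) The mapping $F$ satisfies (2).

(H2) The point $a_0$ lies in $\Omega$, and (1) has a solution $a^*$ with $\|a_0-a^*\|\le R$.

**Remark 3.2.** The projection defining $b_{j+1}$ shows that $2(\bar b_j-b_{j+1})-F(\hat b_j)\in\mathcal N_\Omega(b_{j+1})$. Hence

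$$v_j-F(b_j)\in\mathcal N_\Omega(b_j),\qquad j\ge1. \tag{6}$$

Together with (2) and (4), this gives, for $j\ge1$,

$$(v_{j+1}-v_j)^T(b_{j+1}-b_j)\ge0,\qquad v_j^T(b_j-a^*)\ge0. \tag{7}$$

The first estimate of the next lemma is the potential inequality of [2,8]. We include its proof for the form (5).

**Lemma 3.3.** *Under Assumption 3.1, the recursion (5) satisfies, for every $j\ge1$,*

$$\frac j4\|v_j\|^2\le v_j^T(b_0-a^*),\qquad \|b_j-b_0\|\le\frac32\max_{1\le i\le j}i\|v_i\|. \tag{8}$$

**Proof.** Put $V_j=jv_j$ and $g_j=2(j+1)(\bar b_j-b_{j+1})$. Since $F$ and $P_\Omega$ are nonexpansive and $b_{j+1}\in\Omega$,

$$\|V_{j+1}-g_j\|\le(j+1)\|b_{j+1}-\hat b_j\|\le\tfrac12\|V_j-g_j\|. \tag{9}$$

Dropping the factor $\frac12$ and squaring, we get
$$\|V_{j+1}\|^2-\|V_j\|^2\le2(V_{j+1}-V_j)^Tg_j.$$
The definition of $\bar b_j$ gives the two expressions
$$\tfrac12g_j=j(b_j-b_{j+1})+(b_0-b_{j+1})=(j+1)(b_j-b_{j+1})+(b_0-b_j).$$
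Use the first in the product with $V_{j+1}$ and the second in the product with $V_j$. Then

$$\begin{aligned}
\tfrac14\big(\|V_{j+1}\|^2-\|V_j\|^2\big)\le{}&V_{j+1}^T(b_0-b_{j+1})-V_j^T(b_0-b_j)\\
&-j(j+1)(v_{j+1}-v_j)^T(b_{j+1}-b_j).
\end{aligned}$$

The last term vanishes for $j=0$ and is nonpositive for $j\ge1$ by (7). Summing and using (7) again,
$$\tfrac14\|V_j\|^2\le V_j^T(b_0-b_j)\le V_j^T(b_0-a^*).$$
This is the first estimate.

Next, (9) implies $\|g_i\|\le2\|V_{i+1}\|+\|V_i\|$. Also,
$$(i+1)(b_{i+1}-b_0)-i(b_i-b_0)=-\tfrac12g_i.$$
Summing over $i=0,\dots,j-1$ gives the second estimate. □

We now show that every cut has depth of order $\epsilon$, however small $\delta$ is.

**Lemma 3.4.** *Under Assumption 3.1, whenever Algorithm 1 reaches Step 7, we have $d_k\ne0$ and*

$$d_k^T(a_k-a^*)\ge\frac{\epsilon}{20}\|d_k\|. \tag{10}$$

**Proof.** *Case 1: $d_k$ is set in Step 4.* Then $j\|d_k\|\ge\epsilon/5$, and (10) follows from the first estimate in (8).

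*Case 2: $d_k$ is set in Step 6.* The test in Step 4 has failed for every $i\le j$, so (8) gives $\|b_j-a_k\|\le3\epsilon/10$. Moreover, $\|v_j\|\le\delta$ and $\|F(r_k)-F(b_j)\|\le\delta$, so $\|d_k\|\le2\delta$. Using first (6) and then the monotonicity of $F$ between $r_k$ and $a^*$,

$$d_k^T(b_j-a^*)\ge F(r_k)^T(b_j-a^*)\ge F(r_k)^T(b_j-r_k)\ge\delta\big(\|F(b_j)\|-\delta\big)\ge\tfrac45\delta\epsilon.$$

Thus $d_k\ne0$, and
$$\frac{d_k^T(a_k-a^*)}{\|d_k\|}\ge\frac{2\epsilon}{5}-\frac{3\epsilon}{10}\ge\frac{\epsilon}{20}.\qquad\square$$

**Theorem 3.5.** *Let Assumption 3.1 hold, with $0<\epsilon\le R$ and $0<\delta\le\epsilon/5$. Then Algorithm 1 returns an $\epsilon$-solution after at most $401R^2/(\epsilon\delta)$ evaluations of $F$. At most $400R^2/\epsilon^2$ of them are exterior, and all are made within distance $\delta$ of $\Omega$.*

**Proof.** By (10) and the nonexpansiveness of $P_\Omega$,
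$$\|a_{k+1}-a^*\|^2\le\|a_k-a^*\|^2-\frac{\epsilon^2}{400}.$$
Hence Step 7 is executed at most $400R^2/\epsilon^2$ times. The same bound holds for Step 6, and $\operatorname{dist}(r_k,\Omega)\le\delta$.

The algorithm returns from Step 5 to Step 2 only if $j\delta<j\|v_j\|<\epsilon/5$. So one outer iteration uses at most
$$2\lceil\epsilon/(5\delta)\rceil+1\le\epsilon/\delta$$
evaluations. There are at most $400R^2/\epsilon^2+1\le401R^2/\epsilon^2$ outer iterations, and the last one ends in Step 3. □

The proof uses (2) only at points within distance $\delta$ of $\Omega$.

## 4. Worst-case test problems

We now show that no method improves the orders in Theorem 3.5. The test problems hide their solution behind two chains of unknown directions. The first chain has length $m$ and advances only when $F$ is evaluated more than a distance $D$ outside $\Omega$. The second advances at every evaluation, but its length $\ell$ exceeds the budget. Its role is to supply the small force that holds the solution in $\Omega$.

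Chain constructions go back to Nemirovski and Yudin [11], and our second chain is the usual shift chain for fixed-point problems; see Park and Ryu [12]. Random rotations, thresholds and the truncation of large queries follow Woodworth and Srebro [16] and Carmon et al. [3]. The extension from a cone to the whole space has the form of Robinson's normal map [13]. The new ingredient is the first chain, which can be switched off without losing monotonicity.

### 4.1. Construction

Fix integers $1\le m\le\ell$ and put

$$h=\frac1{\sqrt m},\quad \beta=\frac1{\sqrt\ell},\quad \kappa=\frac{\beta}{2h},\quad \chi=\frac1{16\ell},\quad \omega=\frac1{64\ell^{3/2}},\quad D=\frac{3\sqrt m}{8(2+\chi)\ell}-2m\omega.$$

Then $\kappa\le\frac12$, and

$$D\ge\Big(\frac2{11}-\frac1{32}\Big)\frac{\sqrt m}{\ell}\ge\frac{\sqrt m}{8\ell}. \tag{11}$$

Define positive numbers $\zeta_\ell^*,\dots,\zeta_0^*$ by

$$\zeta_\ell^*=\beta,\qquad \zeta_{j-1}^*=(1+\chi)\zeta_j^*+(2+\chi)\omega. \tag{12}$$

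Let $K$ be the closed convex cone of all $z=(p,\zeta)\in\mathbb R^m\times\mathbb R^\ell$ with
$$p_1\ge\dots\ge p_m\ge0,\qquad \zeta\ge0.$$

For $z\in K$ and $\tau>0$, the first chain $G(z,\tau)\in\mathbb R^{m+\ell}$ is given by

$$\psi_0=0,\qquad \psi_i=\frac{(\tau-p_i+p_m)_+^2}{\tau},\qquad G_i=\psi_{i-1}-\psi_i\qquad(1\le i\le m). \tag{13}$$

Its other components are zero. We set $G(z,0)=0$. Since $0\le\psi_i\le\tau$, the mapping $G$ is continuous. Since $\psi_m=\tau$, its components sum to $-\tau$.

The second chain $H(z)\in\mathbb R^{m+\ell}$ is given by

$$H_i=0\ \ (i<m),\qquad H_m=\kappa(\kappa p_m-\zeta_\ell),\qquad H_{m+j}=\zeta_j-\zeta_{j-1}\ \ (1\le j\le\ell), \tag{14}$$

where $\zeta_0$ stands for the constant $\zeta_0^*$.

Below, $\Delta$ denotes the difference between the values of a quantity at two arguments.

**Lemma 4.1.** *For any two arguments in $K\times[0,\infty)$,*

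$$\Delta G^T\Delta z+\Delta\tau\,\Delta p_m\ge\tfrac14\|\Delta G\|^2-(\Delta\tau)^2, \tag{15}$$

$$\Delta H^T\Delta z\ge\tfrac12\|\Delta H\|^2. \tag{16}$$

*Consequently, $\|\Delta G\|\le4\|\Delta z\|+2|\Delta\tau|$ and $\|\Delta H\|\le2\|\Delta z\|$.*

**Proof.** By continuity, it is enough to prove (15) when both values of $\tau$ are positive. Parametrize the segment between the two arguments by $[0,1]$, and denote derivatives along it by dots. The mapping $G$ is continuously differentiable on this segment.

For $1\le i\le m$, put $q_i=p_i-p_m$ and $s_i=(1-q_i/\tau)_+$. Set $s_0=0$ and $\dot q_0=0$. The ordering of $p$ gives
$$0=s_0\le s_1\le\dots\le s_m=1.$$
Thus the numbers $\pi_i=s_i-s_{i-1}$ are nonnegative and sum to one. Also, $t_i=1-\frac12(s_i+s_{i-1})$ lies in $[0,1]$.

Differentiating (13) gives $\dot\psi_i=-2s_i\dot q_i+s_i(2-s_i)\dot\tau$, and hence
$$\dot G_i=2s_{i-1}(\dot q_i-\dot q_{i-1})+2\pi_i(\dot q_i-t_i\dot\tau).$$
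Let
$$W_i=s_{i-1}(\dot q_i-\dot q_{i-1})^2+\pi_i(\dot q_i-t_i\dot\tau)^2.$$
Since $s_{i-1}+\pi_i\le1$, the Cauchy–Schwarz inequality gives $\dot G_i^2\le4W_i$. The identity $2(u-v)u=(u-v)^2+u^2-v^2$, applied to both terms of $\dot G_i\dot q_i$, gives
$$\dot G_i\dot q_i=W_i+s_i\dot q_i^2-s_{i-1}\dot q_{i-1}^2-\pi_it_i^2\dot\tau^2.$$
When we sum over $i$, the middle terms telescope to $s_m\dot q_m^2=0$. Using $\sum_i\dot G_i=-\dot\tau$, we obtain
$$\dot G^T\dot z+\dot\tau\dot p_m=\sum_{i=1}^m\dot G_i\dot q_i\ge\tfrac14\|\dot G\|^2-\dot\tau^2.$$
Here $\dot z=\Delta z$ and $\dot\tau=\Delta\tau$ are constant. Integration and Jensen's inequality prove (15).

For (16), put $\zeta_{\ell+1}=\kappa p_m$. Since $\Delta\zeta_0=0$ and $\kappa\le1$,
$$\Delta H^T\Delta z=\sum_{j=1}^{\ell+1}(\Delta\zeta_j-\Delta\zeta_{j-1})\Delta\zeta_j\ge\frac12\sum_{j=1}^{\ell+1}(\Delta\zeta_j-\Delta\zeta_{j-1})^2\ge\frac12\|\Delta H\|^2.$$

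Finally, (15) implies $(\frac12\|\Delta G\|-\|\Delta z\|)^2\le(\|\Delta z\|+|\Delta\tau|)^2$. This and (16) give the two Lipschitz bounds. □

Let $U$ be an $(n-1)\times(m+\ell)$ matrix with orthonormal columns $u_1,\dots,u_{m+\ell}$. For $a=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, let $\bar x$ be the projection of $x$ onto the ball of radius $2$ about the origin. Put

$$\theta=(y+D)_+,\quad \tau=(-y-D)_+,\quad w=U^T\bar x,\quad z=(p,\zeta)=P_K\Big[w-\omega\mathbf 1-\frac\theta2e_m\Big]. \tag{17}$$

The test problem is

$$F_U(a)=\frac1{20}\begin{pmatrix}(2+\chi)x+U\,[\,G(z,\tau)+H(z)-2z\,]\\[2pt](1+\chi)y+h-p_m\end{pmatrix}. \tag{18}$$

**Lemma 4.2.** *The mapping $F_U$ is nonexpansive and uniformly monotone on $\mathbb R^n$, with modulus $\chi/20$.*

**Proof.** Take two points of $\mathbb R^n$, and put
$$\Phi=2(w-z)+G+H,\qquad E=\Delta G+\Delta H,\qquad Q=\Delta y\,\Delta p_m-(\Delta y)^2.$$
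Applying (4) to the projection in (17) gives
$$2(\Delta w-\Delta z)^T\Delta z\ge\Delta\theta\,\Delta p_m.$$
We add (15) and (16) to this inequality. Since $\Delta\theta-\Delta\tau=\Delta y$, $|\Delta\tau|\le|\Delta y|$ and $\frac14\|\Delta G\|^2+\frac12\|\Delta H\|^2\ge\frac16\|E\|^2$, the result is
$$\Delta\Phi^T\Delta z\ge Q+\tfrac16\|E\|^2.$$
Now $\Delta w-\Delta z=\frac12(\Delta\Phi-E)$, so

$$\Delta\Phi^T\Delta w\ge Q+\tfrac18\|\Delta\Phi\|^2+\tfrac16\big\|E-\tfrac32\Delta\Phi\big\|^2\ge Q+\tfrac18\|\Delta\Phi\|^2. \tag{19}$$

The first block of $20F_U(a)-\chi a$ equals
$$X=2(x-\bar x)+Y,\qquad\text{where}\quad Y=2(\bar x-Uw)+U\Phi.$$
The vector $\bar x-Uw$ is orthogonal to the range of $U$. Hence (19) gives
$$\Delta Y^T\Delta\bar x=2\|\Delta\bar x-U\Delta w\|^2+\Delta\Phi^T\Delta w\ge Q+\tfrac18\|\Delta Y\|^2.$$
Put $\xi=\Delta x-\Delta\bar x$. By (4) for the ball, $\xi^T\Delta\bar x\ge0$. Therefore
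$$\Delta X^T\Delta x\ge2\|\xi\|^2+\Delta Y^T\xi+\Delta Y^T\Delta\bar x\ge Q+2\big\|\xi+\tfrac14\Delta Y\big\|^2\ge Q.$$
The last component of $20F_U(a)-\chi a$ contributes $(\Delta y-\Delta p_m)\Delta y=-Q$. Thus $a\mapsto20F_U(a)-\chi a$ is monotone.

For the Lipschitz bound, (17) gives $\|\Delta z\|\le\frac32\|\Delta a\|$. Lemma 4.1 then gives $\|\Delta G\|\le8\|\Delta a\|$ and $\|\Delta H\|\le3\|\Delta a\|$. Since $X=2x+U[G+H-2z]$, we get $\|\Delta X\|\le16\|\Delta a\|$. Finally,
$$20\|\Delta F_U\|\le\big(16+\tfrac52+\chi\big)\|\Delta a\|\le20\|\Delta a\|.\qquad\square$$

**Lemma 4.3.** *The mapping $F_U$ has a zero of the form $(x^*,0)$ with $\|x^*\|\le2$.*

**Proof.** Put
$$z^*=(h,\dots,h,\zeta_1^*,\dots,\zeta_\ell^*)\in K,\qquad w^*=\frac{2z^*-H(z^*)}{2+\chi},\qquad x^*=Uw^*.$$
We have $H_m(z^*)=-f$, where $f=\sqrt m/(4\ell)\le\frac14$. By (12), the two blocks of $w^*$ are
$$\frac{2h\mathbf 1+fe_m}{2+\chi}\in\mathbb R^m\qquad\text{and}\qquad(\zeta_j^*+\omega)_{j=1}^{\ell}.$$
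The first has norm at most $9/8$. The second has norm at most $6/5$, because
$$\zeta_j^*+\omega\le(1+\chi)^\ell(\beta+3\ell\omega)+\omega\le\Big(\frac{67}{64}e^{1/16}+\frac1{64}\Big)\beta\le\frac65\beta.$$
Thus $\|x^*\|\le2$. At the point $(x^*,0)$ we therefore have $w=w^*$, $\theta=D$ and $\tau=0$.

Let $\sigma=\omega+\chi h/(2+\chi)$. The definition of $D$ is equivalent to $f/(2+\chi)-D/2=m\sigma$. It follows that
$$\nu=w^*-\omega\mathbf 1-\tfrac D2e_m-z^*$$
has first block $\sigma(me_m-\mathbf 1)$ and second block zero. For every $(p,\zeta)\in K$,
$$\nu^T\big((p,\zeta)-z^*\big)=\sigma\Big(mp_m-\sum_{i=1}^mp_i\Big)\le0.$$
So $\nu\in\mathcal N_K(z^*)$, and the projection in (17) equals $z^*$. Both blocks of (18) now vanish. □

The next lemma describes what one evaluation reveals. For $0\le I<m$ and $0\le J<\ell$, call the indices
$$1,\dots,I\qquad\text{and}\qquad m+1,\dots,m+J$$
*known*, and the other indices *unknown*. We use the same words for the columns of $U$.

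Let $K_{I,J}$ consist of the points of $K$ whose unknown coordinates vanish. Define $\tilde F_{I,J}(a)$ by (18), with $z$ replaced by
$$\tilde z=P_{K_{I,J}}[w-\omega\mathbf 1].$$

**Lemma 4.4.**

(a) *The value $\tilde F_{I,J}(a)$ is determined by $a$, the known columns, the column $u_{m+J+1}$ and, only when $y<-D$, the column $u_{I+1}$.*

(b) *If $u_i^T\bar x\le\omega$ for every unknown index $i$, then $F_U(a)=\tilde F_{I,J}(a)$, and $p_m=0$ in (17).*

**Proof.** (a) The point $\tilde z$ depends only on the known coordinates of $w$. At $\tilde z$ we have $p_m=\zeta_\ell=0$, so $H_m=0$. Also $H_{m+j}=0$ for $j>J+1$. If $y\ge-D$, then $\tau=0$ and $G=0$. Otherwise $\psi_i=\tau$ for all $i>I$, so $G_i=0$ for $i>I+1$.

(b) The unknown coordinates of the vector projected in (17) are nonpositive. Setting the unknown coordinates of a point of $K$ to zero keeps it in $K$ and does not increase its distance from that vector. Hence $z\in K_{I,J}$. The index $m$ is unknown, so the term $\frac\theta2e_m$ does not affect the projection onto $K_{I,J}$. Thus $z=\tilde z$. □

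### 4.2. The lower bound

We consider the starting point $a_0=0$ and closed convex sets with

$$\{(x,0):\|x\|\le R\}\subseteq\Omega\subseteq\{(x,y):y\ge0\}. \tag{20}$$

A half-space is one example. After a translation, so is $\mathbb R^n_+$ with starting point $(R,\dots,R,0)$.

**Theorem 4.5.** *Let $0<\epsilon\le R/80$, let $N\ge R^2/(6400\epsilon^2)$ be an integer, and let*
$$n\ge2^{16}(N+1)^3\ln\big(8(N+1)^2\big).$$
*Suppose that $\Omega$ satisfies (20) and $a_0=0$. For every method with budget $N$, there is a mapping $F$ that satisfies Assumption 3.1, is uniformly monotone with modulus $1/(640N)$, and has the following property. With probability at least $3/4$, either the method fails to return an $\epsilon$-solution, or it makes*

$$\text{at least }\ \frac{R^2}{6400\,\epsilon^2}\ \text{ evaluations at distance greater than }\ \frac{R^2}{2560\,\epsilon N}\ \text{ from }\Omega. \tag{21}$$

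**Proof.** The rescaling $F\mapsto\lambda F(\cdot/\lambda)$ preserves (2) and the modulus, and multiplies distances and residuals by $\lambda$. We may therefore assume $R=2$. Take
$$m=\Big\lceil\frac1{1600\epsilon^2}\Big\rceil,\qquad \ell=N+1.$$
Then $m\le N<\ell\le2N$ and $m\le1/(800\epsilon^2)$. With (11), this gives

$$\frac h{20}>\epsilon,\qquad D\ge\frac1{640\,\epsilon N},\qquad \frac\chi{20}\ge\frac1{640N}. \tag{22}$$

By Lemmas 4.2 and 4.3, every $F_U$ satisfies Assumption 3.1 with the stated modulus. Call an evaluation at $(x,y)$ *deep* if $y<-D$. By (20) and (22), making $m$ deep evaluations implies (21).

Fix the random seed, and draw $U$ uniformly among the matrices with orthonormal columns. We simulate the method, starting with $I=J=0$. When it requests an evaluation at $a$, we proceed as follows.

- If the request is deep and $I=m-1$, we halt the simulation.
- Otherwise we answer $\tilde F_{I,J}(a)$ and increase $J$ by one. If the request is deep, we also increase $I$ by one.

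Throughout, $I<m$ and $J\le N<\ell$. By Lemma 4.4(a), each requested or returned point is determined by the columns known at that time. The same is true of the choice of columns to be revealed next. Hence, conditionally on the history, each unknown column is uniform on the unit sphere of the orthogonal complement of the known columns. This complement has dimension at least $n-1-2\ell\ge n/2$.

We use the spherical cap bound [1, Lemma 2.2]: if $u$ is uniform on the unit sphere of $\mathbb R^d$, $v$ is a unit vector and $0\le s<1$, then $\Pr(u^Tv\ge s)\le e^{-ds^2/2}$. Since $\|\bar x\|\le2$, each point and each column $u_i$ unknown at that time satisfy
$$\Pr(u_i^T\bar x>\omega)\le e^{-n\omega^2/16}=e^{-n/(2^{16}\ell^3)}\le\frac1{8\ell^2}.$$
There are at most $\ell$ points, including the returned one, and at most $2\ell$ columns. So, with probability at least $3/4$, the hypothesis of Lemma 4.4(b) holds at every point of the simulation.

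On this event, induction shows that the simulation agrees with the true run on $F_U$ for as long as the simulation lasts.

*Case 1: the simulation halts.* Then the true run makes at least $m$ deep evaluations, and (21) holds.

*Case 2: the simulation returns $a=(x,y)$.* Then $p_m=0$ at $a$. If $a\in\Omega$, we have $y\ge0$, and the last component of (18) is at least $h/20>\epsilon$. So $a$ is not an $\epsilon$-solution.

The probability bound holds for every seed. By Fubini's theorem, there is a fixed $U$ for which the asserted alternative has probability at least $3/4$ over the seed. □

Call a method *reliable* if, in every dimension and on every problem satisfying Assumption 3.1, it returns an $\epsilon$-solution with probability at least $1/2$. Worst cases below are taken over problems and seeds, and the constants in $\Theta$ are absolute.

**Corollary 4.6.** *Let $0<\epsilon\le R/80$.*

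(a) *Let $N\ge2005R^2/\epsilon^2$. Among reliable methods with budget $N$, the least worst-case values of the number of exterior evaluations, of their largest distance from $\Omega$, and of the sum of their distances from $\Omega$ are, respectively,*
$$\Theta\Big(\frac{R^2}{\epsilon^2}\Big),\qquad\Theta\Big(\frac{R^2}{\epsilon N}\Big),\qquad\Theta\Big(\frac{R^4}{\epsilon^3N}\Big).$$
*Algorithm 1 attains the three orders simultaneously.*

(b) *For $0<\delta\le\epsilon/5$, the least budget of a reliable method that evaluates $F$ only within distance $\delta$ of $\Omega$ is $\Theta(R^2/(\epsilon\delta))$. For $\delta=0$, no budget independent of the dimension suffices.*

**Proof.** For the upper bounds in (a), apply Theorem 3.5 with $\delta=401R^2/(\epsilon N)\le\epsilon/5$. On the problem supplied by Theorem 4.5, a reliable method satisfies (21) with probability at least $1/4$. This gives all three lower bounds.

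The upper bound in (b) is Theorem 3.5. For the lower bound, let a reliable method have budget $N_0$, and apply Theorem 4.5 with
$$N=\max\big\{N_0,\lceil R^2/(6400\epsilon^2)\rceil\big\}.$$
Since (21) occurs with positive probability, the count in (21) forces $N=N_0$. The distance in (21) then forces $\delta>R^2/(2560\epsilon N_0)$, which proves both claims. □

**Remark 4.7.**

(a) Theorem 4.5 applies to CHCG, stopped after $N$ evaluations, and to any modification of its conjugate gradient parameter, correction parameter or line search. No such modification can keep all evaluations feasible and have an evaluation bound that depends only on $R$ and $\epsilon$.

(b) The modulus in Theorem 4.5 is the largest possible, up to a factor of order $\log(R/\epsilon)$. Indeed, if $F$ has modulus $c$, then (6) and (8) give
$$c\|b_j-a^*\|\le\|v_j\|\le\frac4j\|b_0-a^*\|.$$
Restarting (5) every $\lceil8/c\rceil$ steps therefore halves the distance to $a^*$ each time. This recovers the familiar bound of $O(c^{-1}\log(R/\epsilon))$ evaluations, all of them feasible.

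## 5. Conclusion

For Lipschitz monotone equations with convex constraints, a worst-case bound depending only on $R$ and $\epsilon$ requires infeasible trial points. For every sufficiently large budget $N$, their optimal number and distance are given by (3), and Algorithm 1 attains both orders. The distance decreases in inverse proportion to the budget. The number remains of order $R^2/\epsilon^2$, however large the budget is and however far from $\Omega$ the method may go.

The constants have not been optimized, and we make no claim about practical performance. The lower bound uses high dimension, a flat piece of boundary and a nondifferentiable mapping. We leave open how the trade-off changes when $F$ has a Hölder continuous Jacobian.
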